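\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\kl}{kl}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{procedure}{Procedure}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Exact and Efficient Tests for Spillover and Total Effects\\ in Two-Sided Market Experiments}
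\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-sided market experiment, buyers and sellers are randomized separately and outcomes are recorded on pairs. Liu, Shaikh and Toulis gave a permutation test for spillovers that is exact under the sharp null and asymptotically valid under the null of zero average effect. Their theorem needs bounded fourth moments, nondegenerate buyer averages and sides of comparable size, and it does not cover the total effect. We obtain both guarantees for spillover and total effects alike, under the weaker condition that no single buyer or seller dominates the effects. The tests rest on a finite-sample normal tail bound for a studentized statistic that holds for \emph{every} array of potential outcomes. They attain the asymptotic power envelope in Gaussian random-effects models, degenerate or not. For the total effect we also bound the power of all conditional randomization tests, and show that they can fall short of the envelope by an arbitrarily large factor in sample size at small levels.
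\end{abstract}

\section{Introduction}

An intervention on a marketplace rarely affects only the transactions to which it is applied, because each buyer deals with many sellers and each seller with many buyers. Multiple randomization designs \citep{johari,bajari,masoero} respond by randomizing the two sides independently and treating a pair only when both members are selected. Comparing the four resulting groups of pairs identifies spillover effects and the total effect.

\citet{lst}, henceforth LST, developed Fisherian inference for these designs. They constructed conditional randomization tests \citep{athey,basse,puelz} that are exact under sharp nulls, where ``exact'' means that the size is at most the nominal level at every sample size. Following the literature on studentization \citep{chung,wu}, their Theorem 4.2 shows that a two-way studentized spillover test is also asymptotically valid when only the average effect is zero. Three gaps remain. The theorem requires nondegenerate buyer averages, and without this condition LST report rejection rates of up to $9.6\%$ at the $5\%$ level. It has no counterpart for the total effect, which their Appendix C.2 leaves open. Finally, their exact test for the total effect keeps only diagonal blocks of the data, at a cost in power.

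In this paper we address all three gaps. We add to a two-way variance estimator a term that measures the largest influence visible in the data. Theorem~\ref{thm:bound} shows that the resulting statistic obeys a normal tail bound whose error does not depend on the potential outcomes at all. The statistic is centered at the average effect in the market that remains after a few buyers and sellers are removed. Under a sharp null this average is zero whoever is removed, which leads to exact tests whose critical values tend to the normal quantile (Theorem~\ref{thm:exact}). The same tests are asymptotically valid under the weak null whenever no buyer or seller dominates the effects (Theorem~\ref{thm:weak}). Baseline outcomes are unrestricted, the two sides may grow at any rates, and the estimator need not be asymptotically normal.

For spillovers, our test is the permutation test of LST with a new statistic. Their assumptions imply ours, and under their assumptions the two standard errors are asymptotically equal. For the total effect, our test uses all treated--treated and control--control pairs. Both tests attain Gaussian power envelopes (Theorem~\ref{thm:envelope}). The total-effect test is not a conditional randomization test, and Proposition~\ref{prop:crt} shows that its power is out of reach for such tests. Its exact critical value is a worst-case quantile that we cannot compute efficiently; Remark~\ref{rem:compute} describes the computable versions.

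This paper contributes to a growing literature on design-based inference in two-sided experiments. \citet{masoero} proved a central limit theorem, and \citet{sudijono} proved one in Wasserstein distance that covers some degenerate regimes. Our Lemma~\ref{lem:normal} follows their strategy of conditioning on one side and using concentration for the other. The closest recent work is \citet{tian}. They justify two-way cluster-robust Wald inference for all the usual contrasts, sharpen the variance bound under heterogeneous effects, and give a corrected variance estimator for a regime with a non-negligible, asymptotically normal interaction term. These methods need regularity conditions that yield a normal limit, and they are not exact. In sampling models with two-way clustering, non-normal limits are treated by \citet{menzel}, \citet{davezies}, \citet{hounyo} and \citet{leminh}. The aim of combining finite-sample validity with efficiency comes from \citet{romano}; see also \citet{austern} and \citet{derumigny}. Those papers concern independent observations with a known bound on the range or the kurtosis, whereas we use no such bound.

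Section~\ref{sec:setup} fixes notation. Section~\ref{sec:method} gives the finite-sample results, Section~\ref{sec:weak} treats weak nulls, and Section~\ref{sec:power} studies power. Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

\section{Setup and Notation}\label{sec:setup}

There are $I$ buyers and $J$ sellers, and $n=\min(I,J)$. For $u,v\in\{0,1\}$, let $\cI_u$ be the set of buyers assigned to $u$ and $\cJ_v$ the set of sellers assigned to $v$. We use the design and the interference model of LST.

\begin{assumption}[Complete randomization and local interference]\label{ass:design}
The sets $\cI_1$ and $\cJ_1$ are independent and uniform among subsets of sizes $I_1$ and $J_1$. With $I_0=I-I_1$ and $J_0=J-J_1$, we have $I_u\ge\kappa I$ and $J_v\ge\kappa J$ for a fixed $\kappa>0$, and $\kappa n\ge2$. There are four fixed $I\times J$ arrays $Y(u,v)$, and a pair $(i,j)\in\cI_u\times\cJ_v$ reveals $Y_{ij}(u,v)$.
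\end{assumption}

This assumption is in force throughout. The array of effects is
\[
\Delta=Y(1,0)-Y(0,0)\quad\text{(buyer spillover)}\qquad\text{or}\qquad
\Delta=Y(1,1)-Y(0,0)\quad\text{(total effect)},
\]
and $\tau$ is the average of its entries. Seller spillovers are handled by transposition.

\begin{hypothesis}[Sharp null]\label{hyp:sharp}
$\Delta_{ij}=0$ for all $i,j$.
\end{hypothesis}

\begin{hypothesis}[Weak null]\label{hyp:weak}
$\tau\le0$.
\end{hypothesis}

We test against positive effects at a level $\alpha\in(0,1/2)$ and write $z_\alpha=\Phi^{-1}(1-\alpha)$. The letter $C$ denotes constants that depend only on $\kappa$ and $\alpha$ and may change from line to line. We write $|\cdot|$ for the Euclidean or Frobenius norm. We write $\|\cdot\|$ for the \emph{largest absolute entry} of a vector and the \emph{largest singular value} of a matrix.

To treat both effects at once, put $Z^{00}=-Y(0,0)$. Put $Z^{10}=Y(1,0)$ for the spillover and $Z^{11}=Y(1,1)$ for the total effect, and let the other two arrays $Z^{uv}$ be zero. We call $Z$ the \emph{schedule}. For a set $R$ of $\#R$ indices, let $e_R=\one_R/\#R$ and $P_R=\operatorname{diag}(\one_R)-\one_R\one_R^\top/\#R$. These average and center over $R$. For a tuple $\cS=(R_0,R_1,L_0,L_1)$ of two sets of buyers and two sets of sellers, define
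\begin{equation}\label{eq:components}
\begin{aligned}
m(\cS)&=\sum_{u,v}e_{R_u}^\top Z^{uv}e_{L_v},&
a^u(\cS)&=\frac1I P_{R_u}\sum_v Z^{uv}e_{L_v},\\
M^{uv}(\cS)&=\frac1{IJ}P_{R_u}Z^{uv}P_{L_v},\qquad&
b^v(\cS)&=\frac1J P_{L_v}\sum_u (Z^{uv})^\top e_{R_u}.
\end{aligned}
\end{equation}
The eight \emph{components} $a^u,b^v,M^{uv}$ are scaled buyer effects, seller effects and interactions. With $X$ ranging over them, set
\[
F(\cS)^2=\sum_X|X(\cS)|^2,\qquad \Lambda(\cS)=\max_X\|X(\cS)\|\le F(\cS).
\]
A hat denotes evaluation at the sample tuple $(\cI_0,\cI_1,\cJ_0,\cJ_1)$, which uses only observed outcomes. There $m$ is the difference in means $\hat\tau$, whose variance we denote by $\sigma^2$. Symbols with no hat and no argument refer to the population tuple $([I],[I],[J],[J])$, where $m=\tau$.

\section{Main Method}\label{sec:method}

\subsection{The studentized statistic}

Let $c_u=1/I_u-1/I$ and $d_v=1/J_v-1/J$, and define the sample variances
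\[
\hat A_u^2=\frac{I^2|\hat a^u|^2}{I_u-1},\qquad
\hat B_v^2=\frac{J^2|\hat b^v|^2}{J_v-1},\qquad
\hat S_{uv}^2=\frac{I^2J^2|\hat M^{uv}|^2}{(I_u-1)(J_v-1)}.
\]
For the spillover, the estimator of LST is $V^{TW}=V^B+V^S$, where $V^B=\sum_u\hat A_u^2/I_u$ and $V^S=d_0\hat B_0^2$. It counts pair-level variation twice, so we use
\begin{equation}\label{eq:Vspill}
\hat V=\max\{V^B,\;V^B+V^S-V^C\},\qquad V^C=d_0\sum_u\hat S_{u0}^2/I_u.
\end{equation}
A maximum of one-way and two-way estimators also appears in \citet{davezies}. For the total effect we use
\begin{equation}\label{eq:Vtotal}
\hat V=\sum_u\left\{\frac{\hat A_u^2}{I_u}+\frac{\hat B_u^2}{J_u}-\frac{\hat S_{uu}^2}{I_uJ_u}+\frac{2\omega\hat S_{uu}^2}{IJ}\right\},\qquad\omega\in\{0,1\}.
\end{equation}
With $\omega=0$ this is the estimator of \citet{cgm} up to degrees of freedom. \citet{tian} showed that the latter can be too small, and the last term protects against this. The default is $\omega=1$. The choice $\omega=0$ is intended for the sharp null only.

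Given a tuning parameter $\gamma\ge1$, for instance $\gamma=\log n$, our statistic is
\begin{equation}\label{eq:T}
T=\hat\tau/\hat s,\qquad \hat s^2=\bigl(\hat V+\gamma\hat\Lambda\hat F\bigr)_+ .
\end{equation}
If $\hat s=0$, set $T=\infty$ when $\hat\tau>0$ and $T=0$ otherwise. The term $\gamma\hat\Lambda\hat F$ matters only when a few buyers, sellers or interaction factors account for much of the observed variation.

\subsection{A tail bound for arbitrary potential outcomes}

For sets $H$ of buyers and $K$ of sellers, let $\tau_{H,K}$ be the average of $\Delta_{ij}$ over $i\notin H$ and $j\notin K$.

\begin{theorem}\label{thm:bound}
There is a constant $C=C(\kappa,\alpha)$ with the following property. For either effect, every $\gamma\ge1$ and all potential outcomes, there are nonrandom sets $H$ and $K$, each with at most $\gamma^{1/6}$ elements, such that
\[
P\bigl(\hat\tau-\tau_{H,K}>t\hat s\bigr)\le1-\Phi(t)+C\bigl(\gamma^{-1/6}+n^{-1}\bigr)\qquad\text{for all }t\ge z_\alpha.
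\]
The same holds with $\omega=0$ if $\Delta$ is constant. In particular, under the sharp null the right-hand side bounds $P(T>t)$.
\end{theorem}

The theorem fails without the term $\gamma\hat\Lambda\hat F$. If outcomes depend only on the buyer, then $\hat\tau/\hat V^{1/2}$ is the ordinary Neyman statistic. With four dominant units and a treated fraction of $0.2$, a $5\%$ test based on that statistic can reject a true sharp null with limiting probability about $0.41$ \citep[Proposition 4.3]{chen}.

\begin{remark}[Idea of the proof]
The error of the normal approximation is of order $\Lambda$. This quantity is unobserved and can be arbitrarily larger than $\hat\Lambda$, since large outcomes may lie outside the observed cells. We show that they can hide only in a few rows and columns. If $\hat\Lambda\le\lambda$ has probability at least $C/k$, then removing $k$ fixed buyers and $k$ fixed sellers leaves a market with $\Lambda\le Ck\lambda$. We apply the normal approximation to that market. The removed units change the statistic only through their \emph{observed} outcomes, which $\hat\Lambda$ controls.
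\end{remark}

\subsection{Testing spillover and total effects}

\begin{procedure}[Test for the buyer spillover]\label{proc:spill}
Hold fixed the seller assignment and the outcomes of all pairs with a control seller.
\begin{enumerate}
\item Compute $\max(T,z_\alpha)$ from \eqref{eq:Vspill} and \eqref{eq:T}.
\item Recompute it for every permutation of the buyer assignment.
\item Reject if the fraction of permutations giving at least the observed value is at most $\alpha$.
\end{enumerate}
\end{procedure}

\begin{procedure}[Test for the total effect]\label{proc:total}
Let $t^*$ be the infimum of those $t\ge z_\alpha$ for which $P(T>t)\le\alpha$ for all potential outcomes with $Y(1,1)=Y(0,0)$, where $\inf\emptyset=\infty$. This number depends only on $(I_0,I_1,J_0,J_1,\gamma,\omega,\alpha)$.
\begin{enumerate}
\item Compute $T$ from \eqref{eq:Vtotal} and \eqref{eq:T}.
\item Reject if $T>t^*$.
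\end{enumerate}
\end{procedure}

Both procedures are exact by construction. The substance of the next theorem is its second part, which says that exactness has a vanishing cost in the critical value, whatever the data.

\begin{theorem}\label{thm:exact}
Consider Procedure~\ref{proc:spill}, or Procedure~\ref{proc:total} with either value of $\omega$.
\begin{enumerate}
\item[(i)] Under Hypothesis~\ref{hyp:sharp}, the rejection probability is at most $\alpha$ for all $I,J$.
\item[(ii)] The test never rejects when $T\le z_\alpha$. There is a constant $C$ such that, if $\delta=C(\gamma^{-1/6}+n^{-1})<\alpha$, the test always rejects when $T>z_{\alpha-\delta}$.
\end{enumerate}
\end{theorem}

\begin{remark}[Computation]\label{rem:compute}
Procedure~\ref{proc:spill} involves no unknown constant. For Procedure~\ref{proc:total} we know no efficient way to compute $t^*$, and we have not evaluated $C$. With $\gamma=\log n$ there are three computable substitutes, all covered by Theorem~\ref{thm:weak} below. The critical value $z_\alpha$ has size at most $\alpha+o(1)$ uniformly over the whole sharp null. The critical value $z_\alpha+\gamma^{-1/7}$ is exact once $n\ge n_0(\kappa,\alpha)$, a threshold that does not depend on the outcomes. These two have the same limiting power as Procedure~\ref{proc:total} in Section~\ref{sec:power}. Finally, rejecting only if $T>z_\alpha$ and the block test of LST also rejects is exact for all $n$, but inherits the power loss of the block test.
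\end{remark}

\section{Tests for Weak Null Hypotheses}\label{sec:weak}

Consider now any sequence of markets with $n\to\infty$ and $\gamma\to\infty$. The ratio $I/J$ is unrestricted. The components of the effect array are $a^\Delta=\sum_ua^u$, $b^\Delta=\sum_vb^v$ and $M^\Delta=\sum_{u,v}M^{uv}$. Define
\[
F_\Delta^2=|a^\Delta|^2+|b^\Delta|^2+|M^\Delta|^2,\qquad
\rho=\max_{i,j}\max\bigl\{|a_i^\Delta|,\,|b_j^\Delta|,\,|M^\Delta_{i\cdot}|,\,|M^\Delta_{\cdot j}|\bigr\}.
\]
Thus $F_\Delta$ measures the heterogeneity of the effects, and $\rho$ measures the largest contribution to it from one buyer or seller. Both depend only on $\Delta$.

\begin{assumption}[No dominant effect]\label{ass:weak}
For every $\epsilon>0$, $P\{\rho>\epsilon(F_\Delta+\hat s)\}\to0$.
\end{assumption}

\begin{theorem}\label{thm:weak}
Under Assumption~\ref{ass:weak}, for the spillover effect and for the total effect with $\omega=1$,
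\[
\limsup P(\hat\tau-\tau>z_\alpha\hat s)\le\alpha.
\]
Hence Procedures~\ref{proc:spill} and~\ref{proc:total} have asymptotic level $\alpha$ under Hypothesis~\ref{hyp:weak}.
\end{theorem}

Since the sequence is arbitrary, the conclusion is uniform over all markets with $\rho\le\epsilon_nF_\Delta$, for any $\epsilon_n\to0$. This class places no restriction on $Y(0,0)$. The next proposition shows that the setting of Theorem 4.2 of LST is also covered.

\begin{proposition}\label{prop:lst}
For the spillover effect, suppose as LST do that $I\asymp J$, that $(IJ)^{-1}\sum_{i,j}Y_{ij}(u,0)^4$ is bounded, and that the variance of the row means of $Y(u,0)$ is bounded away from zero, for $u=0,1$. Then Assumption~\ref{ass:weak} holds. If $\gamma=o(n^{1/8})$, then also $\hat s^2/V^{TW}\to1$ in probability.
\end{proposition}

\begin{example}[Degenerate markets]
Let $Y(0,0)=0$ and $\Delta_{ij}=\eta_i\zeta_j$, where $\eta$ and $\zeta$ are vectors of signs that sum to zero. Then $\hat\tau$ is a product of two independent sample means, so its limit is not normal. Yet $\rho/F_\Delta=n^{-1/2}$, and Theorem~\ref{thm:weak} applies. We also have $\rho/F_\Delta\to0$ in probability when $\Delta_{ij}$ is a Gaussian seller effect plus independent Gaussian noise. This is the form of the effects in Model 3 of LST, where their test over-rejects.
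\end{example}

\begin{remark}[Some condition on the effects is necessary]
Suppose a test has power tending to one along a sequence with $\tau>0$. Lower the single entry $Y_{11}(1,v)$ of the relevant array by $IJ\tau$. The average effect is now zero, but the data change only if that entry is observed. The test therefore rejects with probability at least $1-I_1J_v/(IJ)-o(1)$. This is the argument of \citet{bahadur}.
\end{remark}

\section{Power Considerations}\label{sec:power}

In this section $n\to\infty$, $\gamma\to\infty$ and $\gamma=o(n^{1/8})$.

\subsection{Asymptotic power and efficiency}

Let $\bar\sigma^2=\max\{EV^B,E(V^B+V^S-V^C)\}$ for the spillover and $\bar\sigma^2=E\hat V$ for the total effect.

\begin{theorem}\label{thm:power}
Consider either procedure, allowing $\omega=0$ if $\Delta$ is constant, and suppose $F>0$.
\begin{enumerate}
\item[(i)] If $\tau/(\gamma^{1/2}F)\to\infty$, the power tends to one.
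\item[(ii)] If $\gamma^2\Lambda/F\to0$ and $F=O(\sigma)$, the power is $\Phi\{(\tau-z_\alpha\bar\sigma)/\sigma\}+o(1)$.
\end{enumerate}
\end{theorem}

To assess optimality, draw the baseline outcomes independently of the assignment as
\[
Y_{ij}(0,0)=\mu+\eta_i+\zeta_j+\varepsilon_{ij}.
\]
The random terms are independent centered normal variables with variances $\theta_B\ge0$, $\theta_S\ge0$ and $\theta_E>0$. All parameters may vary arbitrarily with $n$. We consider three cases, in each of which the two arrays outside the contrast are zero.
\begin{enumerate}
\item[(a)] $Y(1,0)=Y(0,0)+\tau$, with Procedure~\ref{proc:spill}.
\item[(b)] $Y(1,1)=Y(0,0)+\tau$, with Procedure~\ref{proc:total} and $\omega=0$.
\item[(c)] $Y(1,1)=Y(0,0)-2P_{[I]}\varepsilon P_{[J]}+\tau$, with Procedure~\ref{proc:total} and $\omega=1$.
\end{enumerate}
In case (c), treatment also reverses the sign of the interactions. Let $\varsigma^2=E\sigma^2$. It equals $(\theta_B+\theta_E/J_0)(1/I_0+1/I_1)$ in (a) and $\sum_u\{\theta_B/I_u+\theta_S/J_u+\theta_E/(I_uJ_u)\}$ in (b). In (c) it exceeds its value in (b) by $4\theta_E/(IJ)$.

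\begin{theorem}\label{thm:envelope}
In each case, if $\tau/\varsigma\to h\in[0,\infty)$, the power of the procedure tends to $\Phi(h-z_\alpha)$. Any test that has asymptotic level $\alpha$ in the same model at $\tau=0$, for every sequence $\mu$, has limiting power at most $\Phi(h-z_\alpha)$. This holds even if the test knows the variances.
\end{theorem}

In (a) and (b), the competitors include every exact test of the sharp null. In (c), they include every test that is asymptotically valid whenever $\tau=0$ and $\rho/F_\Delta\to0$. The last term of \eqref{eq:Vtotal} is therefore a necessary price for validity under the weak null. The price vanishes when $\theta_E/(IJ)=o(\theta_B/I+\theta_S/J)$.

\subsection{A limit on conditional randomization tests}

Call a pair \emph{concordant} if its buyer and seller have the same assignment. A conditional randomization test of the total effect draws an event $\cC=(\cU,\cW)$ from a distribution that depends only on the realized assignment $W$. Here $\cW$ is a set of assignments containing $W$, and $\cU$ is a set of focal pairs whose outcomes can be imputed on $\cW$. That is, each focal pair is either concordant throughout $\cW$ or has the same exposure throughout $\cW$. The test uses only $(\cC,W,Y_\cU)$, and it has level $\alpha$ given $\cC$ under the sharp null. The block tests of LST have this form for every block size and every statistic computed from the focal pairs.

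\begin{proposition}\label{prop:crt}
Let $Y_{ij}(u,v)=\varepsilon_{ij}+\tau uv$, where $\tau>0$ and the $\varepsilon_{ij}$ are independent standard normal. If a conditional randomization test of the total effect has power $\beta\ge\alpha$, then
\[
\kl(\beta,\alpha):=\beta\log\frac\beta\alpha+(1-\beta)\log\frac{1-\beta}{1-\alpha}\le0.202\,\tau\sqrt{IJ}.
\]
\end{proposition}

For example, let half of each side be treated and let $\alpha=0.05$. To reach power $0.8$, every conditional randomization test needs $\tau\sqrt{IJ}\ge9.43$. In this model $IJ\sigma^2\to8$ and $IJ\bar\sigma^2\to8+4\omega$. By Theorem~\ref{thm:power}, Procedure~\ref{proc:total} asymptotically needs about $7.03$ with $\omega=0$ and $8.08$ with $\omega=1$. As $\alpha\to0$, the lower bound grows like $\log(1/\alpha)$, while our limiting thresholds grow like $\sqrt{\log(1/\alpha)}$. Conditioning thus multiplies the required number of pairs by a factor of order at least $\log(1/\alpha)$. The proposition does not apply to unconditional tests such as those of \citet{zhong}.

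\section{Conclusion}\label{sec:conclusion}

In two-sided experiments, one test can be exact under the sharp null, asymptotically valid under the weak null, and efficient among tests with that validity in Gaussian models. This holds for spillover and total effects and needs no nondegeneracy condition. The loss of power in block tests of the total effect comes from conditioning and not from exactness. Our results are theoretical, and the error bound in Theorem~\ref{thm:bound} decays slowly. A sharper bound, a practical numerical bound on $t^*$, and guidance on $\gamma$ in markets of moderate size remain open.

\appendix

\section{Further Details}

\subsection{Basic identities}

Suppose each set of $\cS'$ is contained in the corresponding set of $\cS$. For $R'\subseteq R$ we have $e_{R'}=e_R+P_Re_{R'}$ and $P_{R'}P_R=P_{R'}$. Substituting in \eqref{eq:components} gives
\begin{equation}\label{eq:nested}
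\begin{aligned}
m(\cS')&=m(\cS)+I\sum_ue_{R'_u}^\top a^u(\cS)+J\sum_ve_{L'_v}^\top b^v(\cS)+IJ\sum_{u,v}e_{R'_u}^\top M^{uv}(\cS)e_{L'_v},\\
a^u(\cS')&=P_{R'_u}\Bigl\{a^u(\cS)+J\sum_vM^{uv}(\cS)e_{L'_v}\Bigr\},\qquad
M^{uv}(\cS')=P_{R'_u}M^{uv}(\cS)P_{L'_v},
\end{aligned}
\end{equation}
and symmetrically for $b^v$.

Let $x=\one_{\cI_1}-(I_1/I)\one$ and $y=\one_{\cJ_1}-(J_1/J)\one$. These vectors are independent, with mean zero and covariances $\nu_BP_{[I]}$ and $\nu_SP_{[J]}$. Here $\nu_B=I_0I_1/\{I(I-1)\}$ and $\nu_S=J_0J_1/\{J(J-1)\}$ lie in $[\kappa^2,1]$. Applying \eqref{eq:nested} to the population and sample tuples gives
\begin{gather}
\hat\tau-\tau=x^\top a+y^\top b+x^\top My,\qquad
\sigma^2=\nu_B|a|^2+\nu_S|b|^2+\nu_B\nu_S|M|^2,\label{eq:hoeffding}\\
\hat a^u=P_{\cI_u}h^u,\qquad h^u=a^u+\Bigl(\frac J{J_1}M^{u1}-\frac J{J_0}M^{u0}\Bigr)y,\label{eq:h}
\end{gather}
where
\[
a=\frac I{I_1}a^1-\frac I{I_0}a^0,\qquad b=\frac J{J_1}b^1-\frac J{J_0}b^0,\qquad
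M=\sum_{u,v}(-1)^{u+v}\frac{IJ}{I_uJ_v}M^{uv}.
\]

\subsection{Expectations of the variance estimators}

The following computation is of the type in \citet{cornfield}. Put $A_u^2=I^2|a^u|^2/(I-1)$, $B_v^2=J^2|b^v|^2/(J-1)$ and $S_{uv}^2=I^2J^2|M^{uv}|^2/\{(I-1)(J-1)\}$. Define $A_\Delta^2,B_\Delta^2,S_\Delta^2$ likewise.

\begin{lemma}\label{lem:moments}
For the spillover, $E(V^B+V^S-V^C)=\sigma^2+A_\Delta^2/I$, and $EV^B=\sigma^2$ if $\Delta$ is constant. For the total effect,
\[
E\hat V=\sigma^2+\frac{A_\Delta^2}I+\frac{B_\Delta^2}J+\frac{2\omega(S_{00}^2+S_{11}^2)-S_\Delta^2}{IJ}.
\]
For the spillover and for $\omega=1$, we have $\bar\sigma\ge\sigma$ and $\bar\sigma\ge F/C$. For the spillover and for $\omega=0$, we have $\bar\sigma=\sigma$ when $\Delta$ is constant.
\end{lemma}

\begin{proof}
Since $EP_{\cI_u}=\frac{I_u-1}{I-1}P_{[I]}$, and similarly for sellers, $E\hat S_{uv}^2=S_{uv}^2$. If $Z^{uv}$ is the only nonzero array with first index $u$, then \eqref{eq:h} gives $E\hat A_u^2=A_u^2+d_vS_{uv}^2$.

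For the spillover, it follows that $E(V^B-V^C)=\sum_uA_u^2/I_u$. By Neyman's formula this is $\Var\{E(\hat\tau\mid x)\}+A_\Delta^2/I$. Given $x$, the estimator is the mean of a simple random sample of sellers, so $E(V^S\mid x)=\Var(\hat\tau\mid x)$. Adding proves the first identity. If $\Delta$ is constant, then $E(\hat\tau\mid y)=\tau$ and $E(V^B\mid y)=\Var(\hat\tau\mid y)$, so $EV^B=\sigma^2$. In general $EV^B\ge\sum_u(|a^u|^2+\kappa|M^{u0}|^2)$ and $\sigma^2\ge\kappa^2|b^0|^2$, so $\bar\sigma\ge F/C$.

For the total effect we also have $E\hat B_u^2=B_u^2+c_uS_{uu}^2$. Therefore
\[
E\hat V=\sum_u\Bigl\{\frac{A_u^2}{I_u}+\frac{B_u^2}{J_u}+\Bigl(c_ud_u+\frac{2\omega-1}{IJ}\Bigr)S_{uu}^2\Bigr\},
\]
which is at least $F^2$ when $\omega=1$. Expanding \eqref{eq:hoeffding} gives
\[
\sigma^2=\sum_u\Bigl\{\frac{A_u^2}{I_u}+\frac{B_u^2}{J_u}+c_ud_uS_{uu}^2\Bigr\}-\frac{A_\Delta^2}I-\frac{B_\Delta^2}J+\frac{S_\Delta^2-S_{00}^2-S_{11}^2}{IJ}.
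\]
Subtract, and use $S_\Delta^2\le2(S_{00}^2+S_{11}^2)$.
\end{proof}

\subsection{Inequalities for sampling without replacement}

Let $R$ be a uniform subset of $[I]$ of size $r\in[\kappa I,(1-\kappa)I]$, and let $f\in\mathbb R^I$ sum to zero. For a vector or matrix $D$ with rows $D_i$, put $\chi(D)=\sum_i|D_i|^4/|D|^2$, with $\chi(0)=0$. Note that $\chi(D)\le\max_i|D_i|^2$. We use three known results.

First, the Laplacian of the graph on $r$-subsets whose edges are single swaps has spectral gap $I$ \citep{diaconis}. Equivalently, for every function $\psi$,
\begin{equation}\label{eq:poincare}
\Var\psi(R)\le\frac1I\,E\sum_{i\in R,\;i'\notin R}\bigl\{\psi(R)-\psi(R\cup\{i'\}\setminus\{i\})\bigr\}_+^2.
\end{equation}
Second, a convex function of a sample sum has no larger expectation without replacement than with replacement \citep[Theorem 4]{hoeffding}. Hence
\begin{equation}\label{eq:fourth}
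E(f^\top\one_R)^4\le\sum_if_i^4+3|f|^4\le4|f|^4.
\end{equation}
Third, let $d_W$ be the $1$-Wasserstein distance. Suppose $(g_{il})$ is an $I\times I$ array with zero row and column sums, $\varpi$ is a uniform permutation, and $\sum_ig_{i\varpi(i)}$ has variance $s^2>0$. Then this sum is within $d_W$-distance $C\sum_{i,l}|g_{il}|^3/(Is^2)$ of $\mathcal N(0,s^2)$ \citep[Theorem 6.1]{goldstein}. Taking $g_{il}=f_i(1\{l\le r\}-r/I)$ and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:clt}
d_W\bigl(f^\top\one_R,\ \mathcal N(0,\Var f^\top\one_R)\bigr)\le C\chi(f)^{1/2}.
\end{equation}

We record two consequences of \eqref{eq:poincare}. If $\psi$ is convex on $\mathbb R^I$ with Euclidean Lipschitz constant $\ell$, then
\begin{equation}\label{eq:convex}
\Var\psi(\one_R)\le\ell^2.
\end{equation}
Indeed, if $g$ is a subgradient at $\one_R$, the sum in \eqref{eq:poincare} is at most $\sum_{i<i'}(g_i-g_{i'})^2\le I|g|^2$. Next, if the rows of $D$ sum to zero, then
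\begin{equation}\label{eq:norm}
\Var|P_RD|\le C\chi(D).
\end{equation}
To see this, let $U=|P_RD|^2$ and let $\bar D_R$ be the mean of the rows in $R$. Removing $i$ from $R$ lowers $U$ by $\frac r{r-1}|D_i-\bar D_R|^2$, and adding an index cannot lower it. So $\Var U\le4E\sum_{i\in R}|D_i-\bar D_R|^4\le64\sum_i|D_i|^4$. Now use $\Var\sqrt U\le\Var U/EU$ and $EU=\frac{r-1}{I-1}|D|^2\ge\kappa|D|^2/2$.

Finally, every square-integrable random variable $U\ge0$ satisfies
\begin{equation}\label{eq:rms}
E\bigl\{U-(EU^2)^{1/2}\bigr\}^2\le2\Var U.
\end{equation}

\section{Proof of Main Results}

To study permutation distributions we also need the \emph{one-arm design}. There $J_1=0$, the arrays $Z^{u1}$ vanish, and all terms with $v=1$ are omitted. Then $y=0$, and Lemmas~\ref{lem:normal}--\ref{lem:key} hold with the same proofs once the terms involving $y$ are dropped.

\subsection{Normal approximation in terms of population quantities}

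\begin{lemma}\label{lem:normal}
For every schedule, $d_W(\hat\tau,\mathcal N(\tau,\sigma^2))\le C\Lambda$, and $\Var|\hat X|\le C\Lambda^2$ for each component $X$. Moreover $E\hat F^2\le CF^2$ and $E\hat\Lambda^4\le C\Lambda^2F^2$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Random score vectors.} Let $h=f+Ny$, where $f$ sums to zero, $N$ has zero row and column sums, and $\|f\|,\|N\|\le C\Lambda$. Put $\bar h=(E|h|^2)^{1/2}$. By \eqref{eq:fourth}, \eqref{eq:convex} and \eqref{eq:rms},
\begin{equation}\label{eq:score}
Eh_i^2=f_i^2+\nu_S|N_{i\cdot}|^2\le C\Lambda^2,\qquad Eh_i^4\le C\Lambda^2Eh_i^2,\qquad E(|h|-\bar h)^2\le C\Lambda^2.
\end{equation}
Suppose $\bar h>0$. If $|h|\ge\bar h/2$, then $\chi(h)\le4\sum_ih_i^4/\bar h^2$. Otherwise $\chi(h)\le|h|^2\le(|h|-\bar h)^2$. Hence $E\chi(h)\le C\Lambda^2$. This is trivial when $\bar h=0$.

\textbf{Step 2: The estimator.} By \eqref{eq:hoeffding}, $\hat\tau-\tau=x^\top h+y^\top b$ with $h=a+My$. Let $\xi_1,\xi_2$ be independent standard normal variables, independent of the assignment. Conditionally on $y$, replace $x^\top h$ by $\nu_B^{1/2}|h|\xi_1$. Then replace $|h|$ by $\bar h$. Then replace $y^\top b$ by $\nu_S^{1/2}|b|\xi_2$. By \eqref{eq:clt} and Step 1, each replacement costs at most $C\Lambda$ in $d_W$. The result is centered normal with variance $\nu_B\bar h^2+\nu_S|b|^2=\sigma^2$.

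\textbf{Step 3: The components.} For a function $U$ of the independent vectors $x$ and $y$, we have $\Var U\le E\Var(U\mid y)+E\Var(U\mid x)$. Take $U=|P_{\cI_u}h^u|$. The first term is at most $CE\chi(h^u)\le C\Lambda^2$ by \eqref{eq:norm}, and the second is at most $C\Lambda^2$ by \eqref{eq:convex}. Seller components are symmetric. For $U=|P_{\cI_u}M^{uv}P_{\cJ_v}|$, apply \eqref{eq:norm} to $M^{uv}P_{\cJ_v}$ and to $(P_{\cI_u}M^{uv})^\top$, whose rows have norm at most $\Lambda$.

For the last two bounds, note that $|\hat a^u|\le|h^u|$ and $\|\hat a^u\|\le2\|h^u\|$. By \eqref{eq:score}, $E|h^u|^2\le CF^2$ and $E\|h^u\|^4\le C\Lambda^2F^2$. Also $|\hat M^{uv}|\le F$ and $\|\hat M^{uv}\|\le\Lambda\le F$.
\end{proof}

\subsection{Removing a few buyers and sellers}

In this subsection $k$ is an integer with $1\le k\le\kappa n/2$, and $H$ and $K$ are sets of at most $k$ buyers and at most $k$ sellers.

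\begin{lemma}\label{lem:delete}
Let $\cS$ satisfy $\#R_u\ge\kappa I$ and $\#L_v\ge\kappa J$, and obtain $\cS'$ by removing $H$ and $K$. Let $\ell$ be the largest of the numbers $|a_i^u(\cS)|$, $|M_{i\cdot}^{uv}(\cS)|$ for $i\in H$ and $|b_j^v(\cS)|$, $|M_{\cdot j}^{uv}(\cS)|$ for $j\in K$, with $\ell=0$ if there are none. Then, for each component $X$,
\[
|m(\cS')-m(\cS)|\le Ck^{3/2}\ell,\qquad |X(\cS')-X(\cS)|\le Ck\ell.
\]
\end{lemma}

\begin{proof}
We have $\#R'_u\ge\kappa I/2\ge k$, and likewise for sellers. The components at $\cS$ are supported and centered on the sets of $\cS$. In \eqref{eq:nested} we may therefore replace $e_{R'_u}$ by $-\one_H/\#R'_u$ and $e_{L'_v}$ by $-\one_K/\#L'_v$. The linear terms in the formula for $m$ are then at most $Ck\ell$, and so is $|JM^{uv}(\cS)e_{L'_v}|$. The bilinear terms are at most $C|\one_H|\,|M^{uv}(\cS)\one_K|\le Ck^{3/2}\ell$.

It remains to account for the projections. For $D=a^u(\cS)$ or $D=M^{uv}(\cS)$,
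\[
|D-P_{R'_u}D|^2=\sum_{i\in H}|D_i|^2+\frac1{\#R'_u}\Bigl|\sum_{i\in H}D_i\Bigr|^2\le2k\ell^2.
\]
The same holds on the seller side. Finally, $D-P_{R'_u}DP_{L'_v}=(D-P_{R'_u}D)+P_{R'_u}(D-DP_{L'_v})$.
\end{proof}

Define the \emph{trimmed schedule} $\tilde Z$ as follows. In each array $Z^{uv}$, replace the rows in $H$ by the average of the other rows, and then replace the columns in $K$ by the average of the other columns. We mark population quantities of $\tilde Z$ with a tilde. Trimming has three properties.
\begin{itemize}
\item It does not change the entries in $H^c\times K^c$.
\item The population mean and components of $\tilde Z$ equal those of $Z$ at the tuple $(H^c,H^c,K^c,K^c)$. So $\tilde\tau=\tau_{H,K}$, and the components vanish on $H$ and $K$.
\item It applies the same linear map to all four arrays and fixes constant arrays. It therefore preserves the form of the schedule and the property that $\Delta$ is constant.
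\end{itemize}

The next lemma is the main step. Its starting point is a second-moment version of the level-one and level-two inequalities of Boolean analysis \citep{odonnell}: conditioning on an event that is not too rare can bias only a few coordinates.

\begin{lemma}\label{lem:hide}
Let $\epsilon=\kappa^2/10$ and $C_0=2/\epsilon^2$. If $P(\hat\Lambda\le\lambda)\ge C_0/k$, then there are nonrandom sets $H$ and $K$, each of size at most $k$, for which $\tilde\Lambda\le Ck\lambda$.
\end{lemma}

\begin{proof}
Let $G=\{\hat\Lambda\le\lambda\}$ and $\pi=C_0/k$, and write $E_G$ for expectation given $G$. We use repeatedly that $E_G|U|\le\{EU^2/P(G)\}^{1/2}$, and that
\begin{equation}\label{eq:small}
\{2/(\kappa n\pi)\}^{1/2}\le C_0^{-1/2}\le\epsilon.
\end{equation}

\textbf{Step 1: Choice of $H$ and $K$.} Let $\bar x=E_Gx$, $\bar y=E_Gy$ and $\Gamma=E_G(xy^\top)$. For fixed $f$ and $D$ we have $E(f^\top x)^2\le|f|^2$ and $E(x^\top Dy)^2\le|D|^2$. Hence $|\Gamma|^2=E_G(x^\top\Gamma y)\le|\Gamma|\pi^{-1/2}$, so $|\Gamma|^2\le1/\pi$. In the same way $|\bar x|^2\le1/\pi$ and $|\bar y|^2\le1/\pi$. Set
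\[
H=\{i:\bar x_i^2+|\Gamma_{i\cdot}|^2>\epsilon^2\},\qquad K=\{j:|\bar y_j|>\epsilon\}.
\]
Each has at most $2/(\epsilon^2\pi)=k$ elements. Let $\cS'=(R'_0,R'_1,L'_0,L'_1)$ be the sample tuple with $H$ and $K$ removed.

\textbf{Step 2: Interactions.} Fix $(u,v)$ with $N=\tilde M^{uv}\ne0$. Take singular vectors with $|f|=|g|=1$ and $f^\top Ng=\|N\|$. They sum to zero and vanish on $H$ and $K$, respectively. By \eqref{eq:nested}, $M^{uv}(\cS')$ equals both $P_{R'_u}NP_{L'_v}$ and $P_{R'_u}\hat M^{uv}P_{L'_v}$. Thus
\[
(P_{R'_u}f)^\top N(P_{L'_v}g)\le\lambda\qquad\text{on }G.
\]
Let $f^\circ=\operatorname{diag}(\one_{\cI_u})f$ and $g^\circ=\operatorname{diag}(\one_{\cJ_v})g$. Then $|f^\circ-P_{R'_u}f|=|f^\top x|/(\#R'_u)^{1/2}$. By \eqref{eq:small}, this has expectation at most $\epsilon$ given $G$. The same holds for $g$. All four vectors have Euclidean norm at most one, so
\[
E_G\bigl(f^{\circ\top}Ng^\circ\bigr)\le\lambda+2\epsilon\|N\|.
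\]
On the other hand, with $p=I_u/I$, $q=J_v/J$ and signs that depend only on $(u,v)$,
\[
E_G\bigl(f^{\circ\top}Ng^\circ\bigr)=\sum_{i,j}f_iN_{ij}g_j\,(pq\pm q\bar x_i\pm p\bar y_j\pm\Gamma_{ij}).
\]
The first term is at least $\kappa^2\|N\|$. The second and third are each at most $\epsilon\|N\|$ in absolute value, because $|\bar x_i|$ and $|\bar y_j|$ are at most $\epsilon$ on the supports of $f$ and $g$. The fourth is at most
\[
\Bigl(\sum_if_i^2|\Gamma_{i\cdot}|^2\Bigr)^{1/2}\Bigl(\sum_jg_j^2|N_{\cdot j}|^2\Bigr)^{1/2}\le\epsilon\|N\|
\]
in absolute value. Therefore $(\kappa^2-5\epsilon)\|N\|\le\lambda$, that is, $\|\tilde M^{uv}\|\le2\lambda/\kappa^2$.

\textbf{Step 3: Buyer and seller effects.} Suppose $\tilde a^u\ne0$, and choose $i\notin H$ with $|\tilde a_i^u|=\|\tilde a^u\|$. The event $G'=G\cap\{i\in\cI_u\}$ has probability at least $\pi(\kappa-\epsilon)\ge\pi\kappa/2$. By \eqref{eq:nested}, on $G'$,
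\[
\tilde a_i^u=a_i^u(\cS')+e_{R'_u}^\top\tilde a^u-J\sum_v\bigl(P_{R'_u}\tilde M^{uv}e_{L'_v}\bigr)_i.
\]
We bound the expected absolute value of each term given $G'$. By Lemma~\ref{lem:delete}, the first is at most $\lambda+Ck\lambda$. The second is at most $2|x^\top\tilde a^u|/(\kappa I)$. Since $|\tilde a^u|\le I^{1/2}\|\tilde a^u\|$, \eqref{eq:small} bounds its conditional expectation by $(2\epsilon/\kappa)\|\tilde a^u\|\le\|\tilde a^u\|/2$. Each summand of the third is at most $(2/\kappa)|(P_{R'_u}\tilde M^{uv}y)_i|$. Conditioning on $x$ shows that $E(P_{R'_u}\tilde M^{uv}y)_i^2\le\|\tilde M^{uv}\|^2$. By Step 2, the third term therefore has conditional expectation at most $C\lambda\pi^{-1/2}\le Ck^{1/2}\lambda$. Rearranging gives $\|\tilde a^u\|\le Ck\lambda$. The argument for $\tilde b^v$ is symmetric.
\end{proof}

The last lemma applies to any $\hat V$ that is a maximum of one or two linear combinations of the $|\hat X|^2$, with nonrandom coefficients bounded in terms of $\kappa$. This includes \eqref{eq:Vspill}, \eqref{eq:Vtotal} and $V^B$. As before, $\bar\sigma^2$ is the maximum of the expectations of these combinations.

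\begin{lemma}\label{lem:key}
There is a constant $C_1=C_1(\kappa,\alpha)\ge1$ for which the following holds. Suppose that $\gamma\ge C_1k^6$ and that $\bar\sigma^2\ge\sigma^2$ for every trimmed version of $Z$. Then there are nonrandom sets $H,K$ of size at most $k$, and a standard normal $\xi$ on an extension of the probability space, such that with probability at least $1-C/k$,
\[
\hat\tau-\tau_{H,K}\le\max(\xi,z_\alpha/2)\,\hat s\qquad\text{and}\qquad\hat s\ge\bar\sigma(\tilde Z).
\]
\end{lemma}

\begin{proof}
We may assume $k>C_0$, since otherwise the claim is empty for large $C$. Let $\lambda$ be the smallest number with $P(\hat\Lambda\le\lambda)\ge C_0/k$, and take $H,K$ from Lemma~\ref{lem:hide}. Since $P(\hat\Lambda<\lambda)<C_0/k$, with probability at least $1-C_0/k$ we have
\begin{equation}\label{eq:visible}
\tilde\Lambda\le Ck\hat\Lambda.
\end{equation}

\textbf{Step 1: The trimmed market.} Let $\check\tau$ and $\check X$ be the sample mean and components of $\tilde Z$ under the realized assignment, and put $\mu_X=(E|\check X|^2)^{1/2}$. Let $\check\ell$ be the quantity $\ell$ of Lemma~\ref{lem:delete} for $\tilde Z$ at the sample tuple.

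We claim that $E\check\ell^2\le C\tilde\Lambda^2$. The rows and columns of $\check M^{uv}$ have norm at most $\tilde\Lambda$. The vector $h^u$ of \eqref{eq:h}, formed from $\tilde Z$, vanishes on $H$. So for every $i\in H$, the entry $\check a_i^u$ equals either $0$ or the single variable $-e_{\cI_u}^\top h^u$. By independence of $x$ and $y$, Jensen's inequality and \eqref{eq:score}, this variable has second moment at most $C\tilde\Lambda^2$. Sellers are symmetric, which proves the claim.

Construct $\xi$ from an optimal coupling in Lemma~\ref{lem:normal} applied to $\tilde Z$. By that lemma, \eqref{eq:rms} and Markov's inequality, with probability at least $1-C/k$,
\begin{equation}\label{eq:good}
|\check\tau-\tilde\tau-\tilde\sigma\xi|\le k\tilde\Lambda,\qquad
\max_X\bigl||\check X|-\mu_X\bigr|\le k^{1/2}\tilde\Lambda,\qquad
\check\ell\le k^{1/2}\tilde\Lambda.
\end{equation}
From now on assume \eqref{eq:visible} and \eqref{eq:good}.

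\textbf{Step 2: Return to the observed data.} The schedules $Z$ and $\tilde Z$ have the same mean and components at the sample tuple with $H$ and $K$ removed. Apply Lemma~\ref{lem:delete} to $Z$, for which $\ell\le\hat\Lambda$, and to $\tilde Z$, for which $\check\ell\le Ck^{3/2}\hat\Lambda$. Combining the result with \eqref{eq:good} gives, for $r=Ck^3\hat\Lambda$,
\[
|\hat\tau-\tilde\tau-\tilde\sigma\xi|\le r,\qquad\max_X\bigl||\hat X|-\mu_X\bigr|\le r.
\]

\textbf{Step 3: The standard error absorbs the errors.} Since $\hat\Lambda\le\hat F$, we have $\bigl||\hat X|^2-\mu_X^2\bigr|\le2\hat Fr+r^2\le Ck^6\hat\Lambda\hat F$. Hence $\bar\sigma(\tilde Z)^2\le\hat V+Ck^6\hat\Lambda\hat F$, and in particular $\bar\sigma(\tilde Z)\le Ck^3\hat F$. For a suitable $C_1$ it follows that
\[
\bigl\{\bar\sigma(\tilde Z)+2r/z_\alpha\bigr\}^2\le\hat V+C_1k^6\hat\Lambda\hat F\le\hat s^2.
\]
This proves the second inequality. Because $\tilde\sigma\le\bar\sigma(\tilde Z)$, we also get
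\[
\hat\tau-\tilde\tau\le\tilde\sigma\xi+r\le\max(\xi,z_\alpha/2)\bigl\{\bar\sigma(\tilde Z)+2r/z_\alpha\bigr\}\le\max(\xi,z_\alpha/2)\,\hat s.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:bound} and~\ref{thm:exact}}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Let $k=\lfloor\min\{(\gamma/C_1)^{1/6},\kappa n/2\}\rfloor$. If $k=0$, the bound is trivial for large $C$. Otherwise $1/k\le C(\gamma^{-1/6}+n^{-1})$, and Lemma~\ref{lem:key} applies by Lemma~\ref{lem:moments}. On its event, $\hat\tau-\tau_{H,K}>t\hat s$ with $t\ge z_\alpha$ implies $\xi>t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For Procedure~\ref{proc:total}, part (i) follows from the definition of $t^*$ and the right-continuity of $t\mapsto P(T>t)$. Theorem~\ref{thm:bound} gives $z_\alpha\le t^*\le z_{\alpha-\delta}$, which is part (ii).

Consider Procedure~\ref{proc:spill}. Given the seller assignment, the buyer assignment is uniform. Under the sharp null, the outcomes that enter $T$ do not depend on it. The permutation $p$-value is therefore valid, as in Theorem 3.1 of LST. If $T\le z_\alpha$, the $p$-value is one.

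For the remaining claim, fix any data, and let $D$ be the observed $I\times J_0$ array of pairs with a control seller. The permutation distribution $P_*$ is the one-arm design for the schedule $Z^{10}=D$, $Z^{00}=-D$ in a market with $J_0$ sellers. This schedule and its trimmed versions have zero effects, so Neyman's estimator $V^B$ is unbiased for each of them. Let $\hat\Lambda_*$ and $\hat F_*$ be computed in this smaller market. Only the normalization changes, from $J$ to $J_0\ge\kappa J$. Hence under every permutation
\[
\hat s^2\ge V^B+\kappa^2\gamma\hat\Lambda_*\hat F_*.
\]
Apply Lemma~\ref{lem:key} as in the previous proof, with $V^B$, $\kappa^2\gamma$ and $\min(I,J_0)\ge\kappa n$ in place of $\hat V$, $\gamma$ and $n$. This gives $P_*(T>t)\le1-\Phi(t)+\delta$ for all $t\ge z_\alpha$, if the constant in $\delta$ is large enough. If the observed statistic exceeds $z_{\alpha-\delta}$, the $p$-value is thus at most $P_*(T>z_{\alpha-\delta})\le\alpha$.
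\end{proof}

\subsection{Proofs for Section~\ref{sec:weak}}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Fix $k$. Lemma~\ref{lem:key} applies for all large $n$. On its event, Lemma~\ref{lem:moments} gives $\tilde F_\Delta\le2\tilde F\le C\hat s$. Apply Lemma~\ref{lem:delete} at the population tuple to the schedule whose only nonzero array is $\Delta$. There $\ell\le\rho$, so
\[
|\tau_{H,K}-\tau|\le Ck^{3/2}\rho,\qquad F_\Delta\le\tilde F_\Delta+Ck\rho\le C\hat s+Ck\rho.
\]
Suppose also that $\rho\le\epsilon(F_\Delta+\hat s)$, which has probability tending to one. If $\epsilon$ is small enough in terms of $k$, the second bound gives $\rho\le C\epsilon\hat s$. Therefore
\[
\hat\tau-\tau\le\bigl\{\max(\xi,z_\alpha/2)+Ck^{3/2}\epsilon\bigr\}\hat s.
\]
When $Ck^{3/2}\epsilon<z_\alpha/2$, we conclude that
\[
\limsup P(\hat\tau-\tau>z_\alpha\hat s)\le1-\Phi(z_\alpha-Ck^{3/2}\epsilon)+C/k.
\]
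Let $\epsilon\to0$ and then $k\to\infty$. By Theorem~\ref{thm:exact}, rejection implies $\hat\tau>z_\alpha\hat s$. When $\tau\le0$, this implies $\hat\tau-\tau>z_\alpha\hat s$.
\end{proof}

The remaining proofs use the following consequences of Lemma~\ref{lem:normal} and \eqref{eq:rms}:
\begin{equation}\label{eq:lln}
|\hat X|^2-E|\hat X|^2=O_p(\Lambda F),\qquad
\gamma\hat\Lambda\hat F=O_p\bigl\{(\gamma^2\Lambda/F)^{1/2}F^2\bigr\}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lst}]
By Jensen's inequality, the row and column means have bounded average fourth powers. So $\|a^u\|$ and $\|b^0\|$ are $O(n^{-3/4})$, while $|M^{u0}|=O(n^{-1})$. Thus $\rho\le2\Lambda=O(n^{-3/4})$. Nondegeneracy gives $F^2\asymp EV^B\asymp n^{-1}$. By \eqref{eq:lln}, $V^B/EV^B\to1$ in probability. Since $\hat s^2\ge V^B$, we get $\rho/\hat s=O_p(n^{-1/4})$. Finally, $V^C=O_p(n^{-2})$, and $\gamma\hat\Lambda\hat F=o_p(n^{-1})$ when $\gamma=o(n^{1/8})$. Hence $\hat s^2=V^{TW}+o_p(n^{-1})$, while $V^{TW}\ge V^B$.
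\end{proof}

\subsection{Proofs for Section~\ref{sec:power}}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
By Theorem~\ref{thm:exact}, the power lies between $P(\hat\tau>z_{\alpha-\delta}\hat s)$ and $P(\hat\tau>z_\alpha\hat s)$, with $\delta\to0$. Part (i) follows from $\hat\tau-\tau=O_p(F)$ and $\hat s^2\le C\gamma\hat F^2=O_p(\gamma F^2)$. In part (ii), \eqref{eq:lln} gives $\hat s=\bar\sigma+o_p(\sigma)$, and $\bar\sigma\le CF=O(\sigma)$. Lemma~\ref{lem:normal} shows that $(\hat\tau-\tau)/\sigma$ is asymptotically standard normal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
\textbf{Step 1: Attainment.} In each case Lemma~\ref{lem:moments} gives $\bar\sigma=\sigma$. In (c) this uses $A_\Delta=B_\Delta=0$ and $S_\Delta^2=4S_{00}^2=4S_{11}^2$.

Each nonzero component is a multiple of a centered standard Gaussian vector or of a doubly centered standard Gaussian matrix. The spectral norm of a standard Gaussian $I\times J$ matrix is $O_p(\sqrt I+\sqrt J)$. Hence $\Lambda/F=O_p\{(\log n/n)^{1/2}\}$, and $\gamma^2\Lambda/F\to0$ in probability.

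Next, $a^0=-a^1$ and $|M^{uv}|=O_p(|a^1|)$. Also $b^0=b^1=0$ in (a), and $b^0=-b^1$ in (b) and (c). So \eqref{eq:hoeffding} gives $F=O_p(\sigma)$. Each of the three terms of $\sigma^2$ in \eqref{eq:hoeffding} is a multiple of a chi-squared variable with at least $n-1$ degrees of freedom, so $\sigma/\varsigma\to1$ in probability.

By Theorem~\ref{thm:power}(ii), which holds along every sequence satisfying its conditions, the power given the potential outcomes converges in probability to $\Phi(h-z_\alpha)$. Bounded convergence gives the claim.

\textbf{Step 2: Upper bound.} Condition on the assignment. The outcomes in the two relevant cells are jointly normal, with means $\mu$ and $\mu+\tau$. Their covariance does not depend on $(\mu,\tau)$ and is invariant under permutations of buyers and of sellers within arms. Each cell average therefore has the same covariance with all entries of a given cell. So the two cell averages are independent of the within-cell deviations, whose law does not depend on $(\mu,\tau)$.

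By exchangeability, the joint law of the cell averages does not depend on the assignment, and $\hat\tau\sim\mathcal N(\tau,\varsigma^2)$. Let $\bar Y_0$ be the control-cell average and put $\vartheta=\Cov(\bar Y_0,\hat\tau)/\varsigma^2$. Then $\bar Y_0-\vartheta\hat\tau$ is independent of $\hat\tau$ and has mean $\mu-\vartheta\tau$. The laws of the data at $(\mu,\tau)$ and at $(\mu-\vartheta\tau,0)$ thus differ only in the mean of $\hat\tau$. By the Neyman--Pearson lemma, a test with rejection probability $\alpha_n$ at the second point has power at most $\Phi(|\tau|/\varsigma-z_{\alpha_n})$ at the first. Since $\limsup\alpha_n\le\alpha$, the bound follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:crt}]
Let $\mathbb P$ be the law of $(\cC,W,Y_\cU)$. Let $\mathbb Q$ have the same marginals for $(\cC,W)$ and for $(\cC,Y_\cU)$, but with $W$ and $Y_\cU$ independent given $\cC$. Conditional validity, applied with all four arrays of potential outcomes equal, shows that the test rejects with probability at most $\alpha$ under $\mathbb Q$. By the data-processing inequality, $\kl(\beta,\alpha)\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)$. The right-hand side is the mutual information of $W$ and $Y_\cU$ given $\cC$.

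Fix $\cC$, and form the bipartite graph of focal pairs that are concordant throughout $\cW$. Suppose its $s$th connected component has $k_s$ buyers, $l_s$ sellers and $n_s$ pairs, where $1\le n_s\le k_sl_s$. Under any assignment in $\cW$, all members of the component share one label $w_s\in\{0,1\}$. Let $U_s$ be the sum of its outcomes divided by $n_s^{1/2}$. Then $U_s$ equals $\tau n_s^{1/2}w_s$ plus an independent standard normal error. The deviations from the component means and the other focal outcomes are independent of $W$ and $(U_s)$, so they carry no information.

Differential entropy is subadditive, and for a given variance it is largest for the normal law. Since $\Var(w_s\mid\cC)\le1/4$, the mutual information is at most
\[
\sum_s\frac12\log\Bigl(1+\frac{\tau^2n_s}4\Bigr)\le\frac{0.805}4\,\tau\sum_s\sqrt{k_sl_s}\le0.202\,\tau\sqrt{IJ}.
\]
The first inequality uses $\log(1+t^2)\le0.805\,t$ for $t\ge0$. The second uses Cauchy--Schwarz, with $\sum_sk_s\le I$ and $\sum_sl_s\le J$.
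\end{proof}

\end{document}
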